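# A short convergence proof for the modified Yabe–Takano conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Li and He proved that their restarted Yabe–Takano method with the Wolfe line search, applied to a smooth function with a bounded level set, either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. We give a short, self-contained proof which assumes only that the function is continuously differentiable and bounded below. It needs no estimate of the conjugate gradient parameter, no Zoutendijk condition, no Lipschitz or uniform continuity of the gradient, and no compactness. The argument extends to their two other methods under the same assumptions on the function. An example shows that the Zoutendijk condition can fail in this setting.

**Mathematics Subject Classification.** 65K05, 90C26, 90C30.

**Keywords.** Yabe–Takano conjugate gradient method, global convergence, sufficient descent condition, Wolfe line search, non-Lipschitz gradient.

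## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ have a continuous gradient $g=\nabla f$, and consider

$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

For a sequence of iterates $x_k$ we abbreviate $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean.

A conjugate gradient (CG) method starts with $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k.\tag{1.2}$$

We require the steplength $\alpha_k>0$ to satisfy the Wolfe conditions with constants $0<\rho_1<\sigma<1$, written here as

$$f_k-f_{k+1}\ge-\rho_1\alpha_k\,g_k^Td_k,\tag{1.3}$$

$$d_k^Ty_k\ge-(1-\sigma)\,g_k^Td_k.\tag{1.4}$$

Dai and Liao [2] derived CG directions from the secant equation. Yabe and Takano [11] used instead a modified secant equation that involves function values. Neither choice guarantees descent. The methods of Hager and Zhang [5] and of Zhang, Zhou and Li [12], by contrast, satisfy the sufficient descent condition

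$$g_k^Td_k\le-c\|g_k\|^2\quad\text{with a constant }c>0.\tag{1.5}$$

Dong, Li and He [3] combined these constructions with a restart test. Their main result [3, Theorem 3.4] concerns the method they call DYT1. It says that if $f$ is smooth and $\{x:f(x)\le f(x_1)\}$ is bounded, then $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$. Their proof, the only one we know, rests on the Zoutendijk condition [10, 13].

Our proof plays the two Wolfe conditions against each other. If the gradients stay away from zero, then (1.3) forces the iterates to converge, and (1.4) forbids this.

Both halves of the argument have precedents. The conflict between (1.4) and continuity of the gradient over short steps goes back to Wolfe [10]; see also Fletcher [4, Section 2.5], where the gradient is uniformly continuous. Li, Ni and Zhang [8] argue in this way for a CG method without a Lipschitz assumption. Mannel [9, Theorem 4.11] needs only a continuous gradient to show that the cluster points of a modified L-BFGS method are stationary. Bounding the length of the path by the decrease of $f$ is also a known device; see Absil, Mahony and Andrews [1], Kiwiel [7], and especially Khanh, Mordukhovich and Tran [6, Remark 3.2]. Our contribution is to combine these ideas with a regrouping of the DYT1 direction, so that the theorem follows in a few lines and under weaker hypotheses. None of the cited results is used in the proofs.

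Section 2 describes the method and its descent property, and Section 3 proves the theorem. Section 4 treats the other two methods of [3]. Section 5 gives the example, and Section 6 concludes.

## 2. Motivation and properties

Fix positive constants $\rho,\xi,\mu$. The methods of [3] use the vector

$$\lambda_k=y_k+\rho\,\frac{\max\{0,\theta_k\}}{s_k^Tu_{k+1}}\,u_{k+1},\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\tag{2.1}$$

where $u_{k+1}$ is any vector with $s_k^Tu_{k+1}\ne0$. For $k\ge2$ let

$$\Upsilon_k=\max\{\|g_k\|\,\|\lambda_{k-1}\|,\ \xi|g_k^Ts_{k-1}|\}.$$

The DYT1 method restarts with $d_k=-g_k$ if $\Upsilon_k\|d_{k-1}\|\ge\mu\|g_k\|$. Otherwise it takes

$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{d_{k-1}^T\lambda_{k-1}}\lambda_{k-1},\qquad \beta_k=\frac{g_k^T\lambda_{k-1}-\xi g_k^Ts_{k-1}}{d_{k-1}^T\lambda_{k-1}}.$$

The analysis in [3] estimates first $\beta_k$ and then $d_k$. It is easier to collect everything over the common denominator:

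$$d_1=-g_1,\qquad d_k=-g_k+\frac{v_k}{d_{k-1}^T\lambda_{k-1}}\quad(k\ge2).\tag{2.2}$$

Here $v_k=0$ at a restart, and otherwise

$$v_k=(g_k^T\lambda_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,\lambda_{k-1}-\xi\,(g_k^Ts_{k-1})\,d_{k-1}.$$

In the latter case the first two terms cancel in the inner product with $g_k$, as in [12], which leaves $g_k^Tv_k=-\xi\alpha_{k-1}(g_k^Td_{k-1})^2$. Also, each of the three terms has norm at most $\Upsilon_k\|d_{k-1}\|<\mu\|g_k\|$. So in both cases

$$g_k^Tv_k\le0,\qquad \|v_k\|\le3\mu\|g_k\|.\tag{2.3}$$

Nothing else about $v_k$ will be needed. The first inequality gives the descent property observed in [3, Lemma 2.1].

**Lemma 2.1.** *Consider the iteration* (1.2) *with the directions* (2.2) *and steplengths satisfying* (1.4). *As long as the gradients are nonzero, the directions are well defined and*

$$g_k^Td_k\le-\|g_k\|^2,\tag{2.4}$$

$$d_k^T\lambda_k\ge d_k^Ty_k\ge(1-\sigma)\|g_k\|^2.\tag{2.5}$$

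*Proof.* By (2.1), $d_k^T\lambda_k-d_k^Ty_k=\rho\max\{0,\theta_k\}/\alpha_k\ge0$. Hence (2.4) and (1.4) imply (2.5). In turn, (2.5) makes the denominator in $d_{k+1}$ positive, so (2.3) gives (2.4) at the index $k+1$. The induction starts from $d_1=-g_1$. $\square$

**Algorithm 2.2** (DYT1 method [3]).

- **Step 1.** Choose $x_1\in\mathbb R^n$, $\rho,\xi,\mu>0$ and $0<\rho_1<\sigma<1$. Put $k=1$.
- **Step 2.** If $g_k=0$, stop. Otherwise form $d_k$ by (2.2).
- **Step 3.** Pick any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.3) and (1.4).
- **Step 4.** Increase $k$ by one and go to Step 2.

As usual in a convergence analysis, the stopping tolerance is omitted. With a positive tolerance, the theorem below says that the algorithm stops after finitely many iterations.

## 3. Global convergence of the DYT1 method

**Assumption 3.1.** The function $f$ is continuously differentiable and bounded below.

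A continuous function with a bounded level set $\{x:f(x)\le f(x_1)\}$ attains its minimum, so the hypotheses of [3] imply Assumption 3.1.

**Theorem 3.2.** *Under Assumption* 3.1, *Algorithm* 2.2 *yields $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$, and (2.5) gives

$$d_k^T\lambda_k\ge d_k^Ty_k\ge\kappa:=(1-\sigma)\epsilon^2>0.\tag{3.1}$$

By (2.2) and (2.3), $\|d_k\|\le C\|g_k\|$ with $C=1+3\mu/\kappa$. Then (1.3) and (2.4) give

$$f_k-f_{k+1}\ge\rho_1\alpha_k\|g_k\|^2\ge\frac{\rho_1\epsilon}{C}\,\|x_{k+1}-x_k\|.\tag{3.2}$$

Since $f$ is bounded below, summing shows that $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $\{x_k\}$ converges, and by continuity so does $\{g_k\}$. Hence $y_k\to0$ and $\{d_k\}$ is bounded. It follows that $d_k^Ty_k\to0$, contrary to (3.1). $\square$

**Remark 3.3.** The proof keeps two facts from [3], both derived above: the descent property and the bound $\|d_k\|\le C\|g_k\|$. The bound, which takes two chains of estimates in [3, Theorem 3.3], is here read off from (2.2) and (2.3). The Zoutendijk theorem is removed altogether, and with it the Lipschitz constant and the lower bound on $\alpha_k$ from which that theorem is proved.

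One could also replace the Zoutendijk theorem by the arguments of [4] or [9]. These need uniform continuity of $g$ or a convergent subsequence, which would have to be obtained from compactness of the level set. Inequality (3.2) makes that step unnecessary, because it produces a limit point directly. The contradiction uses continuity of $g$ at that one point.

**Remark 3.4.** For completeness we recall why Step 3 can always be carried out. By (2.4) and Assumption 3.1, the function $\alpha\mapsto f(x_k+\alpha d_k)-\rho_1\alpha g_k^Td_k$ has a negative derivative at $0$ and tends to $+\infty$ as $\alpha\to\infty$. Any minimizer on $[0,\infty)$ is therefore positive and satisfies (1.3). It also satisfies $g_{k+1}^Td_k=\rho_1g_k^Td_k\ge\sigma g_k^Td_k$, which gives (1.4).

## 4. Generalization of the technique

The other two methods of [3] change only the search direction. For $k\ge2$ put

$$\beta_k^{YTHZ}=\frac{g_k^T\lambda_{k-1}}{d_{k-1}^T\lambda_{k-1}}-\zeta\,\frac{\|\lambda_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^T\lambda_{k-1})^2},\qquad w_k=\frac{g_k^Td_{k-1}}{d_{k-1}^T\lambda_{k-1}}\,\lambda_{k-1}.$$

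Both methods restart with $d_k=-g_k$ when $\|\lambda_{k-1}\|\,\|d_{k-1}\|\ge\mu$. This is the test of [3] with the factor $\|g_k\|$ cancelled. Otherwise they use the following directions.

**Algorithm 4.1** (DYT2 method). $\quad d_k=-g_k+\beta_k^{YTHZ}d_{k-1}-w_k$.

**Algorithm 4.2** (YT–HZ method). $\quad d_k=-g_k+\beta_k^{YTHZ}d_{k-1}$.

**Theorem 4.3.** *Let Assumption* 3.1 *hold, and let $\zeta\ge0$ in Algorithm* 4.1 *and $\zeta>1/4$ in Algorithm* 4.2. *Then* (1.5) *holds with $c=1$ and $c=1-1/(4\zeta)$, respectively. Each algorithm yields $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Condition (1.5) is clear for $k=1$ and at a restart. At any other step with $d_{k-1}^T\lambda_{k-1}>0$ we have

$$\beta_k^{YTHZ}\,g_k^Td_{k-1}=g_k^Tw_k-\zeta\|w_k\|^2.$$

For Algorithm 4.1 this gives $g_k^Td_k=-\|g_k\|^2-\zeta\|w_k\|^2$. For Algorithm 4.2, completing the square as in [5] gives $g_k^Tw_k-\zeta\|w_k\|^2\le\|g_k\|^2/(4\zeta)$. So (1.5) holds in both cases. With (1.4) and (2.1) it implies

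$$d_k^T\lambda_k\ge d_k^Ty_k\ge c(1-\sigma)\|g_k\|^2>0.\tag{4.1}$$

By induction, the directions are well defined and (1.5) and (4.1) hold at every iteration.

Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$, and let $t=\mu/(c(1-\sigma)\epsilon^2)$. When there is no restart, (4.1) gives $\|\lambda_{k-1}\|\,\|d_{k-1}\|\le t\,d_{k-1}^T\lambda_{k-1}$. Hence

$$\|\beta_k^{YTHZ}d_{k-1}\|\le(t+\zeta t^2)\|g_k\|,\qquad\|w_k\|\le t\|g_k\|.$$

Thus $\|d_k\|\le C\|g_k\|$ for all $k$, with $C=1+2t+\zeta t^2$, and (3.2) holds with $c\rho_1$ in place of $\rho_1$. As before, $\{x_k\}$ converges and $d_k^Ty_k\to0$, contrary to (4.1). $\square$

## 5. An example

The Zoutendijk condition is

$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty.\tag{5.1}$$

It holds for descent methods with Wolfe steps when the level set is bounded and $g$ is Lipschitz continuous on it. Its use in [3] is therefore justified if "smooth" means, say, twice continuously differentiable. We show that (5.1) can fail for a continuously differentiable function with bounded level sets, for any choice of $0<\rho_1<\sigma<1$. The preceding proofs do not depend on this example.

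Let $n=1$ and $L(t)=\ln(1+1/t)$ for $t>0$. Define $f(0)=0$ and $f(x)=|x|\,L(|x|)^{-1/2}$ for $x\ne0$. The function $f$ is even and has bounded level sets, and

$$f'(t)=L(t)^{-1/2}\left(1+\frac1{2(1+t)L(t)}\right)\qquad(t>0).\tag{5.2}$$

Both $f(t)/t$ and $f'(t)$ tend to $0$ as $t\downarrow0$, so $f$ is continuously differentiable. Since $\rho_1<1$, we can choose $q\in(0,1)$ so small that

$$\rho_1(1+q)\left(1+\frac1{2L(q)}\right)\le1-q.\tag{5.3}$$

We claim that $x_k=(-q)^k$ is a possible run of Algorithm 2.2. By (2.4), $d_k$ has the sign of $-x_k$, so a positive steplength leads from $x_k$ to $x_{k+1}=-qx_k$. Then $g_{k+1}d_k>0$, which gives (1.4). Since $L$ is decreasing, $f_{k+1}\le qf_k$ and $L(|x_k|)\ge L(q)$. By (5.2) and (5.3),

$$-\rho_1g_ks_k=\rho_1(1+q)|x_k|\,|g_k|\le(1-q)f_k\le f_k-f_{k+1},$$

which is (1.3). This proves the claim.

In dimension one the $k$th term of (5.1) equals $g_k^2$. From (5.2) and $1+q^{-k}\le(1+1/q)^k$ we obtain

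$$g_k^2\ge\frac1{L(q^k)}\ge\frac1{kL(q)}.$$

So the series in (5.1) diverges, although $g_k\to0$.

## 6. Conclusion

The convergence theorem of Dong, Li and He follows from the two inequalities (2.3), a short induction and one telescoping sum. It holds for every continuously differentiable function that is bounded below, a class on which the Zoutendijk condition can fail. The same conclusion holds on this class for the DYT2 method with $\zeta\ge0$ and for the YT–HZ method with $\zeta>1/4$.
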